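# LassoNet with Lipschitz Upper Layers: The Sample Cost of Feature Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

LassoNet selects features by penalizing a skip connection and tying the first-layer weights to it through an $\ell_\infty$ constraint. The upper layers are left free, so their scale must be fixed before the penalty can act. We fix it by a Lipschitz bound in an $\ell_p$ norm and determine how many observations the global minimizers need. We work with squared loss, hierarchy coefficient $M\ge2$, and $d$ independent random signs as features, of which $s$ have substantial influence and the rest have none. For large $s$ and width $K\ge s^3$, the sample size needed to recover the model is
$$\exp\Big(\Theta\big(\min\{d,\ s^2\min(p,\log K)\}\big)\Big),$$
up to a factor $\log d$. The lower bound holds along the entire regularization path. For $p=\infty$ and large $d$, a product of three features already defeats a network of width at least the sample size $n$: when $d^4\le n\le e^{d/900}$, every model on the path is, with high probability, empty or has more than $d/200$ features. We also find the exponent for every other $\ell_q$ hierarchy constraint, at sufficient width. It is linear in $s$, which no procedure can improve, exactly when $p=\infty$ and $q\le2$.

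## 1 Introduction

### 1.1 Background

The appeal of the Lasso is that, for independent features, replacing subset search by an $\ell_1$ penalty costs little in sample size. LassoNet (Lemhadri et al., 2021) brings this penalty to neural networks. It fits $\theta^Tx+g(x)$, penalizes $\|\theta\|_1$, and requires the first-layer weights $W_j$ of feature $j$ to satisfy $\|W_j\|_\infty\le M|\theta_j|$. Nothing above the first layer is penalized.

With ReLU units, one can shrink $\theta$ and the first layer, and enlarge the second layer so that $g$ is unchanged. The penalty then tends to zero. A statistical analysis of the objective therefore needs a normalization of the upper layers. We bound their Lipschitz constant, which rules out this rescaling and leaves their depth and architecture free. Two questions follow. *How many observations does the penalty need? Is the $\ell_\infty$ constraint the right one?*

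To see what can go wrong, let $y=x_1x_2x_3$, with many irrelevant random signs as further features. Take upper layers that are $\ell_\infty$-Lipschitz, such as max-pooling. Representing the true function costs about $3/M$ in $\|\theta\|_1$ when $M$ is large. However, any two observations differ in about half of the irrelevant features. A wide first layer can use this to memorize all the labels at a cost of about $2/M$. The penalty prefers memorization until $n$ is exponential in $d$.

The paper proceeds as follows. Section 2 defines the estimator and the recovery problem. Section 3 gives the bounds for LassoNet, and Section 4 extends them to other hierarchy constraints. Section 5 discusses their scope. All proofs are in the Appendix.

### 1.2 Related Works

The nearest results fall into three groups.

- **Input-sparse networks.** Feng and Simon (2017) give rates for a sparse group Lasso on the first layer. Dinh and Ho (2020) prove selection consistency of the adaptive group Lasso for a fixed analytic network. Sardy et al. (2024) and Zou and Tian (2026) note the rescaling problem, and normalize or penalize the upper layers. We know of no matching sample-size bounds for LassoNet.
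- **Lipschitz functions of a linear layer.** Magen and Shamir (2023) consider 1-Lipschitz functions of a layer of Frobenius norm at most $B$. They show that uniform convergence on the Euclidean unit ball takes $\exp(\tilde\Theta(B^2/\varepsilon^2))$ samples. This is the closest precedent for our squared exponent. It concerns a function class under worst-case inputs. Our bounds concern the penalized estimator and its support under uniform inputs. They cover all pairs of $\ell_p$ and $\ell_q$ norms and have no logarithmic gap in the exponent.
- **Penalties that prefer memorization.** Ardeshir et al. (2023) show that minimum-norm two-layer interpolants need nearly $s^2$ samples to learn a parity of $s$ bits. We borrow their strategy of comparing the cost of memorizing with the cost of the true function. That random points can be memorized with a small Lipschitz constant is well known (Bubeck and Sellke, 2021).

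Comminges and Dalalyan (2012) show that nonparametric variable selection needs a sample exponential in $s$. For linear multi-task regression, Negahban and Wainwright (2011) show that an $\ell_1/\ell_\infty$ penalty can lose a constant factor in sample size. An $\ell_1$ hierarchy constraint appears in Bien et al. (2013).

### 1.3 Main Results

In the setting of Section 2, for large $s$, $d$ and $K$, we find the following.

1. LassoNet needs $e^{\Omega(s^2)}$ observations, whichever $\ell_p$ norm is used for the upper layers. We give a matching upper bound, including the dependence on $p$ and $K$.
2. The constraint $\|W_j\|_2\le M|\theta_j|$, with $\ell_\infty$-Lipschitz upper layers, needs only $e^{O(s)}\log d$ observations.
3. Every procedure needs $e^{\Omega(s)}$ observations.

## 2 Problem Formulation

We observe $n$ independent copies $(x^i,y^i)$ of $(x,y)$, where $x$ is uniform on $\{\pm1\}^d$ and $y\in[-1,1]$. The loss is $L(f)=\frac1n\sum_i(y^i-f(x^i))^2$.

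Fix $p,q\in[1,\infty]$. For a vector $u$ of any length $N$, put
$$\|u\|_\circ=N^{-(1/p-1/q)_+}\|u\|_p .$$
The scaling is chosen so that $\max\{\|u\|_\circ:\|u\|_q\le1\}=1$. For $\lambda>0$ we study
$$
\begin{aligned}
&\underset{\theta,W,g}{\text{minimize}}\quad L(f)+\lambda\|\theta\|_1,\qquad f(x)=\theta^Tx+g(x),\\
&\text{subject to}\quad \|W_j\|_q\le M|\theta_j|\ \text{ for all } j,\\
&\phantom{\text{subject to}}\quad |g(x)-g(x')|\le\|W(x-x')\|_\circ\ \text{ for all }x,x'\in\{\pm1\}^d .
\end{aligned}\tag{1}
$$
Here $W\in\mathbb R^{K\times d}$ has columns $W_j$. **LassoNet is the case $q=\infty$.**

The last constraint says that $g(x)=h(Wx)$ for a 1-Lipschitz $h$; one may take $h(u)=\max_{x}\{g(x)-\|u-Wx\|_\circ\}$. The function $h$ comprises the biases, the activations and all upper layers. A Lipschitz bound $B\ge1$ in place of 1 amounts to replacing $M$ by $BM$. Our results are uniform in $M\ge2$, so they cover every such bound, as well as the default $M=10$.

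A *solution* is a global minimizer of (1). Solutions exist because the sublevel sets are compact. The *path* is the set of solutions for all $\lambda>0$. Feature $j$ is *active* if $\theta_j\ne0$.

Let $D_jf(x)=\frac12(f(x)-f(x^{\oplus j}))$, where $x^{\oplus j}$ is $x$ with coordinate $j$ flipped. An **$s$-sparse model** is a law for which $f^*(x)=\mathbb E[y\mid x]$ depends only on a set $S$ of $s$ features, and $\mathbb E(D_jf^*)^2\ge1/4$ for every $j\in S$. Label noise is allowed. A solution **recovers** the model if its active set is $S$ and $\mathbb E(f-f^*)^2\le1/100$.

Let $n^*$ be the least integer such that, for all $n\ge n^*$ and every $s$-sparse model, the path contains a recovering solution with probability at least $0.9$. This definition grants the method an oracle choice of $\lambda$.

## 3 Our Results for LassoNet

### 3.1 Background and notation

We use the following conventions.

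- $\chi_A(x)=\prod_{j\in A}x_j$. These functions form an orthonormal basis.
- $f^{\ge s}$ is the projection of $f$ on the $\chi_A$ with $|A|\ge s$, that is, its interactions of order at least $s$.
- $[u]_r=(\frac1N\sum_k|u_k|^r)^{1/r}$ is the averaged norm of $u\in\mathbb R^N$. It increases with $r$.
- $\kappa=\min(p,\log K)$, with natural logarithms.
- Expectations of fitted functions are over a fresh $x$.

### 3.2 Matching bounds

**Theorem 1.** *There are universal constants $c,C,s_0>0$ with the following property. Let $q=\infty$, $p\in[1,\infty]$, $M\ge2$, $2\le s\le d$ and $K\ge s^3$. Put*
$$\Phi=\min\{d,\ s^2\kappa\}.$$

*(a) Let $s\ge s_0$ and $n\le e^{c\Phi}$. For any law of $y$ given $x$, with probability at least $0.9$, every solution on the path has $\mathbb E(f^{\ge s})^2\le1/100$. In particular, if $y=\chi_S(x)$ with $|S|=s$, every solution has $\mathbb E(f-f^*)^2\ge0.81$.*

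*(b) In the setting of (a), let $y=\chi_S(x)$ with $|S|=s$, and let the integer $k\ge1$ satisfy $n\ge Cs^2(2^k+k\log d)$. With probability at least $0.9$, no solution on the path has between $1$ and $k$ active features.*

*(c) Let $n\ge e^{C\Phi}\log d$ and $\lambda=10^{-5}M/s$. For any $s$-sparse model, with probability at least $0.9$, every solution recovers the model.*

*Consequently $e^{c\Phi}\le n^*\le e^{C\Phi}\log d$ for $s\ge s_0$.*

The exponent comes from comparing two costs. About $m\asymp\log n$ features suffice to tell the observations apart. Spreading one unit of $\|\theta\|_1$ over them separates the hidden representations by about $M\sqrt{\kappa/m}$. Memorization therefore costs about $\sqrt{\log n/\kappa}/M$. An interaction of order $s$ costs about $s/M$. The two are equal when $\log n\asymp s^2\kappa$.

Lemhadri et al. take $K$ proportional to $d$. With that choice and $p=\infty$, the theorem gives $n^*=d^{\Theta(s^2)}$ for $s_0\le s\le K^{1/3}$. The dependence on the number of irrelevant features is then no longer logarithmic.

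### 3.3 A path with no sparse model

In practice LassoNet is used to produce a short list of features, on which a second model is trained. Theorem 1 leaves open that some moderately large active set contains $S$. In the example of the introduction, the path offers no short list at all.

**Theorem 2.** *Let $p=q=\infty$, $M\ge2$, $K\ge n$, $y=x_1x_2x_3$ and $d^4\le n\le e^{d/900}$. Put $\varepsilon=\sqrt{\log n/d}$. With probability tending to one as $d\to\infty$, every solution on the path has the following properties.*

*(a) It has either no active feature or more than $d/200$.*

*(b) $|\theta_1|+|\theta_2|+|\theta_3|\le21\varepsilon\|\theta\|_1$.*

*(c) $\mathbb E(f-f^*)^2\ge(1-18\varepsilon)^2$.*

The memorizing network in the proof is a single max-pooling unit. It has no weights above the first layer.

### 3.4 Spectrally normalized networks

The $e^{\Omega(s^2)}$ bound does not depend on admitting every Lipschitz function. It also holds for ordinary ReLU networks of sufficient depth.

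**Proposition 3.** *Let $M\ge2$, $s_0\le s\le d$ and $K\ge s^3$. Minimize $L(f)+\lambda\|\theta\|_1$ subject to $\|W_j\|_\infty\le M|\theta_j|$, where $g$ is a ReLU network of width $K$ with at least $n+1$ hidden layers. Suppose the biases are free and all weight matrices after $W$ have spectral norm at most one. Then Points (a) and (b) of Theorem 1 hold with $\Phi=\min\{d,s^2\}$.*

## 4 Extension to Other Hierarchy Constraints

We now vary the norm in the hierarchy constraint. For $q<\infty$ define
$$\beta=\min\Big\{\frac12,\,1-\frac1q\Big\}+\Big(\frac1q-\frac1p\Big)_+\in[0,1].$$

**Theorem 4.** *Let $1\le q<\infty$, $p\in[1,\infty]$, $M\ge2$ and $2\le s\le d$. Put $\Phi=\min\{d,s^{1/\beta}\}$, with $\Phi=d$ if $\beta=0$, and let $K\ge4\Phi$. Then all conclusions of Theorem 1 hold with this $\Phi$, and with $c,C,s_0$ depending only on $p$ and $q$.*

The table gives the order of $\Phi$ for large $d$.

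| Hierarchy norm | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $q=1$ | $d$ | $s^2$ | $s$ |
| $q=2$ | $s^2$ | $s^2$ | $s$ |
| $q=4$ | $s^2$ | $s^2$ | $s^{4/3}$ |
| $q=\infty$ (LassoNet) | $s^2$ | $s^2$ | $s^2\log K$ |

We have $\beta=1$ exactly when $p=\infty$ and $q\le2$. In the example of Theorem 2, changing $q$ from $\infty$ to $2$ reduces the sample size from $e^{\Omega(d)}$ to $O(\log d)$. The change is easy to implement. For $q=2$ the proximal step preserves the direction of $W_j$, so it is the Hier-Prox step of Lemhadri et al. with $K=1$, applied to $(\theta_j,\|W_j\|_2)$.

A standard collision argument shows that the exponent $s$ cannot be lowered.

**Proposition 5.** *Let $7\le s<d$ and $n\le2^{s/2-2}$. For every selection procedure there is an $s$-sparse model on which it returns $S$ with probability less than $1/5$.*

## 5 Discussion

When the upper layers are controlled only through a Lipschitz constant, the norm in the hierarchy constraint helps determine the exponent of the sample size. The $\ell_\infty$ constraint gives at best $s^2$. The $\ell_2$ constraint can give the optimal exponent $s$.

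These results have several limits. They concern global minimizers of (1), and the Lipschitz normalization is our addition to the original objective. They do not describe the iterates of the dense-to-sparse algorithm, and the upper bounds do not provide an efficient algorithm. The constants, including $s_0$, are far from practical values. The lower bounds also do not extend to every restricted family of upper layers. For instance, Frobenius bounds on all layers give polynomial bounds for prediction (Shamir, 2026).

It remains open whether proximal gradient descent finds the memorizing solutions, or whether its implicit bias avoids them.

## References

- N. Ardeshir, D. Hsu and C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. *COLT*, 2023.
- K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
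- J. Bien, J. Taylor and R. Tibshirani. A lasso for hierarchical interactions. *Annals of Statistics*, 2013.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*, 2012.
- V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.
- J. Feng and N. Simon. Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592, 2017.
- J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 1993.
- I. Lemhadri, F. Ruan, L. Abraham and R. Tibshirani. LassoNet: a neural network with feature sparsity. *JMLR*, 2021. arXiv:1907.12207.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
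- S. Negahban and M. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, 2011.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Sardy, M. van Cutsem and X. Ma. Validation-free sparse learning: a phase transition approach to feature selection. arXiv:2411.17180, 2024.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- B. J. Zou and L. Tian. GRIP2: a robust and powerful deep knockoff method for feature selection. arXiv:2602.00218, 2026.

## Appendix: Proofs

We prove Theorems 1 and 4 together. In both, $\Phi\ge s$ and $K\ge4s$. Put $K'=\lfloor K/2\rfloor$. Call a matrix *admissible* if its columns have $\ell_q$ norm at most one. If $q\ge p$ and $u\in\mathbb R^N$, then $\|u\|_q=N^{1/q}[u]_q$ and $\|u\|_\circ=N^{1/q}[u]_p$.

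We use symmetrization, contraction, and the inequalities of Hoeffding, Chernoff, McDiarmid and Paley–Zygmund. We also use three further standard facts.

- **Khintchine.** For independent signs $\epsilon_l$ and $r\ge2$, $(\mathbb E|\sum_l\epsilon_la_l|^r)^{1/r}\le\sqrt r\|a\|_2$.
- **Massart.** A set of $F$ functions with values in $[-1,1]$ has Rademacher complexity at most $\sqrt{2\log F/N}$ on any $N$ points.
- **Šidák (1967).** The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

### A.1 The cost of a function

Every feasible $f$ satisfies $|f(x)-f(x')|\le(M+1)\sum_j|\theta_j||x_j-x_j'|$. Hence $|D_jf|\le(M+1)|\theta_j|$. Since $\sum_jD_j\chi_A=|A|\chi_A$, we obtain
$$s\sqrt{\mathbb E(f^{\ge s})^2}\le(M+1)\|\theta\|_1,\qquad\max_x|f(x)-\mathbb Ef|\le(M+1)\|\theta\|_1.\tag{2}$$

**Lemma 6.** *Let $V\in\mathbb R^{K'\times m}$ be admissible and let $T$ be a set of $m$ features. Let $\varphi$ be a function on a subset $E$ of the cube with $|\varphi(x)-\varphi(x')|\le B\|V(x_T-x'_T)\|_\circ$. Then some feasible network equals $\varphi$ on $E$ and has $M\|\theta\|_1\le12Bm$.*

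*Proof.* We first build an admissible $U\in\mathbb R^{K\times m}$ such that, for all $\Delta$,
$$\|U\Delta\|_\circ\ge\tfrac12|\mathbf 1^T\Delta|+\tfrac1{12}\|V\Delta\|_\circ.\tag{3}$$

1. If $q\ge p$, take $U_j=K^{-1/q}(\mathbf 1_{K-K'},\,K'^{1/q}V_j)$. Then $\|U\Delta\|_\circ$ is a $p$-th power mean of $|\mathbf 1^T\Delta|$ and $\|V\Delta\|_\circ$, with weights at least $1/2$ and $1/3$.
2. If $q<p$, take $U_j=(\frac34,\frac14V_j,0,\dots,0)$ and use $\max(a,b)\ge\frac23a+\frac13b$.

Let $\tau=12B/M$. Set $\theta_j=\tau$ and $W_j=M\tau U_j$ on $T$, and zero elsewhere. By (3) and $M\ge2$, the function $g_0(x)=\varphi(x)-\theta^Tx$ satisfies $|g_0(x)-g_0(x')|\le\|W(x-x')\|_\circ$ on $E$. Extend it by $g(x)=\max_{x'\in E}\{g_0(x')-\|W(x-x')\|_\circ\}$. ∎

When the labels are $\pm1$ and both occur, let $G(f)$ be the mean of $f$ over the positive observations minus its mean over the negative ones.

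**Lemma 7.** *Suppose a feasible $f^0$ interpolates the data with $\|\theta^0\|_1\le\mu$. Then every solution on the path has $\|\theta\|_1\le\mu$. If the labels are $\pm1$ and both occur, it also has $\|\theta\|_1\le\mu|G(f)|/2$.*

*Proof.* The first claim follows by comparing objective values. For the second, replace each $f(x^i)$ by the mean of $f$ over its class. By Jensen's inequality the loss does not increase. The new values are $a+\frac12G(f)y^i$ for some constant $a$. They are produced by the feasible network $a+\frac12G(f)f^0$, whose skip weights have $\ell_1$ norm at most $\mu|G(f)|/2$. Optimality of $f$ gives the claim. ∎

### A.2 Proof of the lower bounds

Call $\Delta\in\{0,\pm2\}^m$ *spread* if at least $m/4$ of its entries are nonzero.

**Lemma 8.** *For integers $1\le b\le m/4$ and $N\ge9m\,11^b$, there is $R\in\{\pm1\}^{N\times m}$ with $[R\Delta]_r\ge\sqrt{bm}/63$ for all spread $\Delta$ and all $r\ge b$.*

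*Proof.* Draw $R$ at random and fix $\Delta$. Split its support into $b$ blocks, each of size at least $m/(8b)$. By Paley–Zygmund, a sum of $\ell$ random signs is at least $\sqrt\ell/2$ with probability at least $3/32\ge1/11$. So each entry of $R\Delta$ is at least $\sqrt{bm/8}$ with probability at least $11^{-b}$.

By Chernoff's bound, the fraction of such entries is below $11^{-b}/2$ with probability at most $e^{-9m/8}<3^{-m}$. Hence one $R$ works for all spread $\Delta$. Finally $(11^{-b}/2)^{1/r}\ge1/22$ and $22\sqrt8<63$. ∎

**Lemma 9.** *For $s\ge s_0$ there are an integer $m\in[c_0\Phi,d]$ and an admissible $V\in\mathbb R^{K'\times m}$ with $\|V\Delta\|_\circ\ge360\,m/s$ for all spread $\Delta$. The constants $c_0,s_0>0$ are universal if $q=\infty$, and otherwise depend only on $p,q$.*

*Proof.* Let $c_1$ be a small constant, and choose $s_0$ large in terms of it.

**Case $q=\infty$.** Take
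$$b=\max\{1,\lfloor\min(\kappa,d)/10\rfloor\},\qquad m=\min\{d,\lfloor c_1bs^2\rfloor\}.$$
Then $b\le p$ and $b\le m/4$. Since $b\ge\min(\kappa,d)/20$, we have $m\ge c_0\Phi$. Also $s^2\le K^{2/3}$ and $b11^b\le22^b\le22K^{1/3}$, so $9m11^b\le198c_1K\le K'$. Lemma 8 with $N=K'$ gives $V=R$ with
$$\|V\Delta\|_\circ=[R\Delta]_p\ge\frac{\sqrt{bm}}{63}\ge\frac m{63\sqrt{c_1}\,s}.$$
This suffices for small $c_1$.

**Case $q<\infty$.** Take $m=\lfloor c_1\Phi\rfloor$ and $t=\min(q,2)$. If $q\ge2$, let $R$ come from Lemma 8 with $b=1$ and $N=99m$. If $q<2$, let $R=m^{1/q}I_m$ and $N=m$. In both cases $N\le K'$, $[R_j]_q\le1$, and $[R\Delta]_1\ge m^{1/t}/63$ for spread $\Delta$.

If $q<p$, let $V$ be $N^{-1/q}R$ padded with zero rows. Then $\|V\Delta\|_\circ=N^{1/p-1/q}[R\Delta]_p$.

If $q\ge p$, stack $\lfloor K'/N\rfloor$ copies of $R$, pad with zero rows, and multiply by $K'^{-1/q}$. At least half of the rows are used, so $\|V\Delta\|_\circ\ge[R\Delta]_1/2$.

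Either way $V$ is admissible and $\|V\Delta\|_\circ\ge m^{1-\beta}/(99\cdot63)$. If $\beta>0$, then $m^\beta\le c_1^\beta s$, and a small $c_1$ suffices. If $\beta=0$, a large $s_0$ suffices. ∎

**Proof of Point (a).** Fix any set $T$ of $m$ features, with $m$ from Lemma 9, and let $n\le e^{m/32}$. By Hoeffding's inequality, all differences $x_T^i-x_T^{i'}$ with $i\ne i'$ are spread, except with probability at most $n^2e^{-m/8}\le e^{-m/16}\le0.01$.

On this event, apply Lemma 6 to $\varphi(x^i)=y^i$ with $B=s/(180m)$. It gives an interpolant with $M\|\theta^0\|_1\le s/15$, and hence
$$(M+1)\|\theta^0\|_1\le s/10.\tag{4}$$
Lemma 7 and (2) now give $\sqrt{\mathbb E(f^{\ge s})^2}\le1/10$ along the whole path. In particular the coefficient of $\chi_S$ in $f$ is at most $1/10$, so $\mathbb E(f-\chi_S)^2\ge0.81$. ∎

**Proof of Point (b).** Condition on the labels. With probability at least $0.99$, both classes have at least $n/3$ observations.

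Let $\mathcal J$ be the set of $[-1,1]$-valued functions of at most $k$ features. It lies in the convex hull of at most $d^k2^{2^k}$ sign-valued functions. Symmetrization and Massart's bound within each class give
$$\mathbb E\sup_{\varphi\in\mathcal J}\big|G(\varphi)-2\,\mathbb E[\varphi\chi_S]\big|\le C'\sqrt{(2^k+k\log d)/n}.$$
For large $C$, Markov's inequality makes this supremum at most $1/s$ with probability at least $0.99$.

Suppose a solution has between $1$ and $k$ active features. Put $\varphi=(f-\mathbb Ef)/((M+1)\|\theta\|_1)$. By (2), $\varphi\in\mathcal J$ and $|\mathbb E[\varphi\chi_S]|\le1/s$. Thus $|G(\varphi)|\le3/s$. But Lemma 7 and (4) give $|G(\varphi)|\ge20/s$, a contradiction. ∎

### A.3 Proof of the upper bounds

Let $\mathcal H$ be the set of functions $x\mapsto h(Wx)$ with $\sum_j\|W_j\|_q\le1$, where $h$ is 1-Lipschitz for $\|\cdot\|_\circ$ and $h(0)=0$. This class is symmetric and takes values in $[-1,1]$.

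**Lemma 10.** *For each $a\in(0,1)$ there is $C$ such that $\mathcal H$ has Rademacher complexity at most $a/s$ on any $N\ge e^{C\Phi}\log d$ points of the cube. The constant $C$ depends only on $a$ if $q=\infty$, and otherwise also on $p,q$.*

Step 1 below is Maurey's sampling argument (Pisier, 1981). Step 3 proves an entropy bound of the kind due to Ball and Pajor (1990), by the Gaussian method of Kuelbs and Li (1993).

*Proof.* Put $\varepsilon=a/(8s)$. We construct a family $\mathcal P$ of partitions of the cube, each with at most $J\le e^{C'\Phi}$ cells, such that $\log|\mathcal P|\le e^{C'\Phi}\log d$. Each member of $\mathcal H$ will be within $7\varepsilon$, on average over the $N$ points, of a $[-1,1]$-valued function that is constant on the cells of one partition. Convexity and Massart's bound then show that the complexity is at most
$$7\varepsilon+\sqrt{2(J+\log|\mathcal P|)/N},$$
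which proves the lemma.

If $\Phi=d$, use the partition into single points. So assume $\Phi<d$. If $q<\min(p,2)$, replacing $q$ by $\min(p,2)$ enlarges $\mathcal H$ and changes neither $\|\cdot\|_\circ$ nor $\beta$. We may therefore assume that $q\ge p$ or $2\le q<p$.

**Step 1: sampling features.** Draw $j_1,\dots,j_m$ independently, choosing $j$ with probability $a_j=\|W_j\|_q$. Put $\xi_l=x_{j_l}W_{j_l}/a_{j_l}$, with $\xi_l=0$ on the remaining probability. Define $W'$ by $W'x=\frac1m\sum_l\xi_l$. It has at most $m$ nonzero columns, and $\sum_j\|W'_j\|_q\le1$.

For each $x$, symmetrization gives $\mathbb E\|Wx-W'x\|_\circ\le\frac2m\mathbb E\|\sum_l\epsilon_l\xi_l\|_\circ$, where $\|\xi_l\|_q\le1$. Taking moments coordinate by coordinate,
$$\mathbb E\Big\|\sum_l\epsilon_l\xi_l\Big\|_\circ\le\begin{cases}m^{1/q},&q\le2,\\ \sqrt{qm},&2\le q<\infty,\\ e\sqrt{2\kappa m},&q=\infty.\end{cases}$$
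The first two lines use $\|u\|_\circ\le\|u\|_q$, with Jensen's and Khintchine's inequality respectively. The third uses $[u]_p\le e[u]_{2\kappa}$ and Khintchine's inequality.

Thus some $W'$ has average error at most $\varepsilon$ on the $N$ points. It suffices to take $m=O(\kappa/\varepsilon^2)$ if $q=\infty$, and $m=O(\varepsilon^{-t/(t-1)})$ with $t=\min(q,2)$ otherwise. If $q\ge p$, this is $m=O(\Phi)$. The partitions defined by $m$ coordinates then finish the proof, with $J\le2^m$ and $|\mathcal P|\le d^m$.

**Step 2: removing hidden units.** Now let $2\le q<p$ and $1/r=1/q-1/p$, so that $\beta=1/2+1/r$. The vector of absolute row sums of $W'$ has $\ell_q$ norm at most one. Keep the $K_0=\lceil\varepsilon^{-r}\rceil$ rows with the largest sums and set the others to zero. Each discarded sum is at most $K_0^{-1/q}$, so together they have $\ell_p$ norm at most $K_0^{-1/r}\le\varepsilon$.

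Round the remaining entries toward zero, to multiples of $\varepsilon/(mK_0)$. The resulting $W''$ has $\sum_j\|W''_j\|_q\le1$ and average error at most $3\varepsilon$. Up to the order of its rows, it takes at most $d^m(1+2mK_0/\varepsilon)^{mK_0}$ values. The logarithm of this number is at most $s^{O(1)}\log d$.

**Step 3: partitioning.** Fix $W''$, omit its zero rows and columns, and now let $a_j=\|W''_j\|_q$. Write $W''x=Av$, where $A_{kj}=W''_{kj}/\sqrt{a_j}$ and $v_j=\sqrt{a_j}x_j$. Then $\|v\|_2\le1$. Let $\sigma_k$ be the Euclidean norm of row $k$ of $A$. The triangle inequality in $\ell_{q/2}$ gives $\sum_k\sigma_k^q\le1$. Define
$$Q=\{v:\ |(Av)_k|\le\varepsilon\sigma_k^{q/p}\text{ for all }k\}.$$
On $Q$ we have $\|Av\|_p\le\varepsilon$.

Suppose $J$ translates of $Q$, centered in the Euclidean unit ball, are disjoint. Let $\gamma$ be the standard Gaussian measure. For symmetric $E$ we have $\gamma(z+E)\ge e^{-\|z\|_2^2/2}\gamma(E)$. Dilating by $\rho>0$ therefore gives $Je^{-\rho^2/2}\gamma(\rho Q)\le1$.

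A standard normal $Z$ satisfies $\mathbb P(|Z|\le u)\ge\exp(-C_ru^{-r})$ for all $u>0$. By Šidák's inequality and $r(1-q/p)=q$,
$$\log J\le\frac{\rho^2}2+C_r(\rho\varepsilon)^{-r}\sum_k\sigma_k^q.$$
Taking $\rho=\varepsilon^{-r/(r+2)}$ gives $\log J=O(\varepsilon^{-1/\beta})=O(\Phi)$.

For a maximal disjoint family, the corresponding translates of $2Q$ cover the ball. They induce a partition of the cube into at most $J$ cells. On each cell $h(W''x)$ varies by at most $4\varepsilon$. The total error is at most $7\varepsilon$. ∎

**Proof of Point (c).** Write $x=(u,z)$ with $u=x_S$, and put $\eta=10^{-7}/s$. Let $n_u$ be the number of observations with $x_S=u$, and let $P_u$ denote the average over them. Let $\mathcal H_0\subset\mathcal H$ be the subclass with $W_j=0$ for $j\in S$.

We claim that, with probability at least $0.9$, the following hold for all $u$ and all $\varphi\in\mathcal H_0$:
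$$n_u\ge n2^{-s-1},\quad|P_uy-f^*(u)|\le\eta,\quad|P_u(\varphi-\mathbb E\varphi)|\le\eta,\quad|P_u[y(\varphi-\mathbb E\varphi)]|\le\eta.\tag{5}$$
The first inequality follows from Chernoff's bound. Given the values $x_S^i$, the other three quantities have mean zero, because $z$ is uniform and $\mathbb E[y\mid x]=f^*(u)$. Since $\Phi\ge s$, Lemma 10 applies to each group when $C$ is large. With symmetrization and contraction, it bounds the two expected suprema by $\eta/2$. The inequalities of Hoeffding and McDiarmid then bound the failure probability for each $u$ by $4e^{-n_u\eta^2/32}$. A union bound over the $2^s$ groups proves the claim.

*No irrelevant feature is active.* Let $f$ be a solution and suppose $t=(M+1)\|\theta_{S^c}\|_1>0$. Put $\bar f(u)=\mathbb E_zf(u,z)$. This is a feasible network, with the same $\theta_j,W_j$ on $S$ and zeros elsewhere. For fixed $u$,
$$f(u,\cdot)=\text{constant}+\|\theta_{S^c}\|_1\varphi_1+M\|\theta_{S^c}\|_1\varphi_2,\qquad\varphi_1,\varphi_2\in\mathcal H_0.$$
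Here $\varphi_2$ comes from $g$, and $\varphi_1$ is the normalized linear term. To see that $\varphi_1\in\mathcal H_0$, take columns proportional to a vector $v$ with $\|v\|_\circ=\|v\|_q=1$, and let $h$ be a linear functional of norm one with $h(v)=1$.

By (5), the difference $e=f-\bar f$ has $|P_ue|\le t\eta$ and $|P_u[ye]|\le t\eta$. Comparison with the zero network gives $L(f)+\lambda\|\theta\|_1\le1$, so $t\eta\le1$. Writing $P_n$ for the sample average,
$$P_n|\bar f|\le P_n|f|+t\eta\le1+\sqrt{L(f)}+1\le3.$$
Therefore
$$L(f)-L(\bar f)=P_ne^2+2P_n[(\bar f-y)e]\ge-8t\eta.$$
Passing to $\bar f$ lowers the penalty by $\lambda t/(M+1)>8t\eta$. This contradicts optimality, so $\theta_{S^c}=0$.

*Every relevant feature is active.* There is an admissible $V\in\mathbb R^{K'\times s}$ with $\|V\Delta\|_\circ\ge1$ for all nonzero $\Delta\in\{0,\pm2\}^s$. If $q<p$, pad the identity with zeros. If $q\ge p$, let $H$ consist of $s$ columns of a Hadamard matrix whose order is the power of two in $(K'/2,K']$. Orthogonality gives $[H\Delta]_1\ge\|\Delta\|_\infty=2$. Pad $H$ with zeros and multiply by $K'^{-1/q}$.

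By Lemma 6 with $B=2$, the function $f^*$ is feasible with $M\|\theta^*\|_1\le24s$. For functions of $u$ alone, $L(f)$ equals $\sum_u\frac{n_u}n(f(u)-P_uy)^2$ plus a constant. Optimality and (5) bound this sum by $\eta^2+24\cdot10^{-5}$. Using (5) again,
$$\mathbb E(f-f^*)^2\le2\sum_u\frac{n_u}n(f(u)-f^*(u))^2\le8\eta^2+96\cdot10^{-5}<\frac1{100}.$$
If some $j\in S$ were inactive, the left side would be at least $\mathbb E(D_jf^*)^2\ge1/4$. ∎

### A.4 Proof of Theorem 2

Here $S=\{1,2,3\}$ and $\varepsilon\le1/30$. We bound $|G(f)|$ from below and from above.

**Lower bound.** By Hoeffding's inequality, with probability $1-O(n^{-5/2})$ we have $\langle x^i,x^{i'}\rangle\le3\varepsilon d$ for all $i\ne i'$, and $|\mathbf 1^Tx^i|\le3\varepsilon d$ for all $i$. Define $\tau$ by $M\tau d(1-6\varepsilon)=2$. Take $\theta^0=\tau\mathbf 1$, and let the nonzero rows of $W$ be the vectors $M\tau x^i$. Put $g_i=y^i-\tau\mathbf 1^Tx^i$ and
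$$g(x)=\max_i\big\{g_i+M\tau(\langle x^i,x\rangle-d)\big\}.$$
This network is feasible. It interpolates, because $|g_i-g_{i'}|\le2+6\tau\varepsilon d\le M\tau d(1-3\varepsilon)$. By Lemma 7, every solution satisfies
$$M\|\theta\|_1\le\tfrac52,\qquad|G(f)|\ge M(1-6\varepsilon)\|\theta\|_1.\tag{6}$$

**Upper bound.** Condition on the labels. With probability tending to one, both classes have at least $n/3$ observations. Fix $T\subset S^c$ with $|T|\le d/200$, and define
$$w_j=\begin{cases}2/3,&j\in S,\\1-10\varepsilon,&j\in T,\\1,&\text{otherwise},\end{cases}\qquad Z_T=\sup_{a,\varphi}\Big\{G(\varphi)-\sum_jw_ja_j\Big\}.$$
The supremum is over probability vectors $a$ and functions with $|\varphi(x)-\varphi(x')|\le\sum_ja_j|x_j-x_j'|$. After a shift we may assume $|\varphi|\le1$.

*Claim: with probability tending to one, $Z_T\le\varepsilon/2$ for all such $T$.*

We couple the two classes using the nonnegative weight
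$$\omega(x,x')=\tfrac43\,\mathbf 1\{x_S,x'_S\text{ differ in exactly one place}\}\prod_{j\in T}(1+10\varepsilon x_jx_j').$$
Let $x$ and $x'$ be independent draws from the positive and negative classes. Direct calculation gives
$$\mathbb E[\omega\mid x]=\mathbb E[\omega\mid x']=1,\qquad\mathbb E\big[\omega|x_j-x_j'|\big]=w_j,\qquad\mathbb E\omega^2=\tfrac43(1+100\varepsilon^2)^{|T|}\le\tfrac43\sqrt n.$$
Let $U_j$ be the average of $\omega|x_j-x_j'|$ over all positive–negative pairs of observations. Let $r_i$ be the average of $\omega$ over the pairs containing observation $i$. Comparing $G(\varphi)$ with the pair average of $\omega(x,x')(\varphi(x)-\varphi(x'))$ gives
$$Z_T\le\max_j|U_j-w_j|+\operatorname*{mean}_{i:\,y^i=1}|r_i-1|+\operatorname*{mean}_{i:\,y^i=-1}|r_i-1|.$$

Two terms of $U_j$ are independent unless they share an observation, which happens in a fraction at most $6/n$ of cases. Hence $\operatorname{Var}U_j\le32n^{-1/2}$. Likewise $\mathbb E|r_i-1|\le2n^{-1/4}$. Since $n\ge d^4$,
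$$\mathbb EZ_T\le(\sqrt{32d}+4)n^{-1/4}\le10/\sqrt d,$$
which is at most $\varepsilon/4$ for large $d$. Changing one observation changes $Z_T$ by at most $6/n$. McDiarmid's inequality gives $\mathbb P(Z_T>\varepsilon/2)\le e^{-n\varepsilon^2/288}$. As $n\varepsilon^2\ge d^3$, a union bound over at most $2^d$ sets proves the claim.

Each $x_j$ is uniform in both classes. So, with probability tending to one, $|G(x_j)|\le\varepsilon$ for all $j$. Applying the claim to $\pm g/(M\|\theta\|_1)$ and using $M\ge2$, every feasible network satisfies
$$|G(f)|\le M\sum_jw_j|\theta_j|+M\varepsilon\|\theta\|_1.$$

**Conclusion.** Together with (6), this shows that for every solution and every $T$ as above,
$$\tfrac13\|\theta_S\|_1+10\varepsilon\|\theta_T\|_1\le7\varepsilon\|\theta\|_1.$$
This gives Point (b). If at most $d/200$ features are active, let $T$ be the active features outside $S$. The left side is then at least $10\varepsilon\|\theta\|_1$, so $\theta=0$. This gives Point (a). Finally,
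$$|\mathbb E[f\chi_S]|=|\mathbb E[g\chi_S]|\le M\min_{j\in S}|\theta_j|\le7\varepsilon M\|\theta\|_1\le18\varepsilon,$$
which gives Point (c). ∎

### A.5 Proof of Proposition 3

After multiplying $W$ by $\sqrt K$, these networks are feasible for (1) with $p=2$, $q=\infty$ and coefficient $M'=M\sqrt K\ge5$. By homogeneity, the class is closed under $f\mapsto a+bf$, with $\theta\mapsto b\theta$. So Lemma 7 and the arguments for Points (a) and (b) apply, provided the class contains an interpolant with $M'\|\theta^0\|_1\le s/15$.

Let $m=\min\{d,\lfloor(s/450)^2\rfloor\}$, and let $z$ be the first $m$ features. As in Point (a), we may assume that all differences are spread. The unit vectors $v^i=z^i/\sqrt m$ then satisfy $\langle v^i,v^{i'}\rangle\le1/2$.

Let $H_0,\dots,H_m$ be zero-padded columns of a Hadamard matrix of order $N\in(K/2,K]$. Put $\tau=30/(M'\sqrt m)$. For $j\le m$, set $\theta^0_j=\tau$ and $W_j=M\tau(H_0+H_j)/2$. Large biases make the first ReLU layer affine on the cube. An orthogonal projection then produces the state
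$$\alpha\big(\mathbf 1^Tz,\ \sqrt m\,v,\ \sqrt m\,w\big),\qquad v=z/\sqrt m,\quad w=0,\quad\alpha=\tfrac12M\tau\sqrt N\ge\tfrac13M'\tau.$$

For $i=1,\dots,n$, project $(v,w)$ onto the half-space $\langle v^i,v\rangle-w\le1-\delta_i$, where $\delta_i=(1+y^i)/4$. Each projection is one ReLU layer in an orthonormal basis, with large biases on all coordinates but one. It moves $(v^i,0)$ to $((1-\delta_i/2)v^i,\delta_i/2)$. Every other observation, whether already moved or not, has $\langle v^i,v\rangle-w\le1/2\le1-\delta_i$ and stays fixed. Any further layers act as the identity.

At the end, observation $i$ has $w=(1+y^i)/8$. The output $g=8w-1-\tau\mathbf 1^Tz$ therefore makes $f$ interpolate. Its weight vector has squared norm
$$\frac{64}{\alpha^2m}+\frac{\tau^2}{\alpha^2}\le\Big(\frac45\Big)^2+\Big(\frac35\Big)^2=1.$$
Finally $M'\|\theta^0\|_1=30\sqrt m\le s/15$. ∎

### A.6 Proof of Proposition 5

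Choose $S$ uniformly, let $f^*$ be a uniformly random sign-valued function of $x_S$, and set $y=f^*(x)$. The labels can be coupled with independent fair signs unless two observations agree on $S$. That event has probability at most $n^22^{-s-1}\le1/32$. Hence any procedure returns $S$ with probability at most $1/32+\binom ds^{-1}\le5/32$.

Each $\mathbb E(D_jf^*)^2$ is the mean of $2^{s-1}$ independent fair bits. By Hoeffding's inequality, the model is $s$-sparse with probability at least $1-s\exp(-2^{s-4})\ge0.99$. Conditional on this event, the success probability is less than $1/5$. The same bound therefore holds for some $s$-sparse model. ∎
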